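# Critical spatial clusters from short walks: a simple proof for subadditive criticality on regular maps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cadena, Marathe and Vullikanti state that the most critical cluster of $k$ block groups can be approximated within $\Omega(1/k^{1/3})$, in time that grows as $k(2e)^k$. Their argument assumes a submodular objective and a *regular* map, whose block groups have bounded aspect ratio and comparable size. We give a proof of a few lines that, on such maps, the best short walk is a *constant-factor* approximation. It takes $O(2^k)$ exact evaluations of the objective per block group. The proof needs only subadditivity, which we establish for outbreaks seeded throughout the cluster. Separately, we prove the $\Omega(1/k^{1/3})$ ratio for the original algorithm, with exact greedy steps, for monotone submodular objectives on convex regular maps. Two counterexamples show that the original statement is false if its implicit assumptions are dropped.

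## KEYWORDS

Critical clusters, subadditive maximization, connectivity constraints

## 1 INTRODUCTION

A fall in vaccination coverage does more harm in some places than in others. Cadena, Marathe and Vullikanti [3] ask for the connected set of at most $k$ census block groups where it causes the most additional infections. Their main theorem [3, Theorem 3] concerns a set $\mathcal R$ of block groups and a contact graph $(V,E)$. It states that, if the block groups and the bounding box of the region have constant aspect ratio, their algorithm ApproxMaxCrit achieves

$$\text{ratio }\ \Omega(1/k^{1/3})\quad\text{in time}\quad O\big(|\mathcal R|k^{2/3}+|\mathcal R||E|\,k(2e)^k\big).\tag{1}$$

The method combines greedy selection, a geometric bound on Steiner trees, a covering of the optimum by subtrees, and color coding. We make three contributions.

**1. A shorter proof of a stronger bound.** We walk around the optimal cluster and cut the walk into a constant number of pieces. One piece carries a constant share of the value, and the pieces are short enough to enumerate. For subadditive objectives on regular maps, this improves both parts of (1) (Theorem 1). The entire proof is Lemma 3.1 and Section 4.1, and it uses no outside result. Lemma 3.2 proves subadditivity when the whole cluster is exposed.

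**2. The original algorithm.** Theorem 1 reaches (1) with a different algorithm. For readers who want the statement about ApproxMaxCrit itself, Theorem 2 derives it from the same lemma, for monotone submodular objectives on convex regular maps.

**3. The role of the hypotheses.** The proof in [3] uses a submodularity lemma, and it treats the block groups as having one size, up to constants. With a single initial case, the lemma and the theorem are both false. With very unequal block groups, the algorithm can exceed its budget (Section 3.3). The literal statement therefore cannot be proved. Theorem 1 covers every instance satisfying the two assumptions on which the original proof rests.

**Table 1: Comparison of the arguments**

| | Sketch in [3] | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Algorithm | ApproxMaxCrit | BestWalk | ApproxMaxCrit |
| Objective | Submodular | Subadditive | Monotone submodular |
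| Map | Square cells, up to constants | Regular, or any of bounded degree | Regular and convex |
| Ratio | $\Omega(1/k^{1/3})$ | $\Omega(1)$ | $\Omega(1/k^{1/3})$ |

## 2 PRELIMINARIES

The block groups in $\mathcal R$ are polygons with disjoint interiors. Two of them are adjacent in the graph $H_{\mathcal R}$ if they share a boundary segment. The map is **regular** if, after scaling, each block group has diameter at most $1$ and area at least $a$, for a constant $a>0$. It is **convex** if the union of the block groups is convex.

Let $G=(V,E)$ be the contact graph, and let $V(A)$ be the residents of $A\subseteq\mathcal R$. Under a vector $\mathbf x$, each person $v$ is vaccinated independently with probability $x_v$. The vector $\mathbf x^A$ lowers this probability to $\gamma'\le\min_v x_v$ on $V(A)$.

We use the standard description of the final state of an SEIR outbreak. The directed contacts that would transmit the disease are drawn in advance, independently of vaccination. A person is infected exactly when a path of such contacts, consisting entirely of unvaccinated people, leads to that person from a source. The expected number infected from a source set $\mathrm{Src}$ is $\#\mathrm{inf}(\mathbf x,\mathrm{Src})$.

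### 2.1 Criticality and Problem Formulation

The criticality of $A$ is

$$\mathrm{crit}(A,\mathrm{Src})=\#\mathrm{inf}(\mathbf x^A,\mathrm{Src})-\#\mathrm{inf}(\mathbf x,\mathrm{Src}).$$

MaxCrit places the source inside $A$. We distinguish two versions, both zero when $V(A)$ is empty:

$$f_{\rm one}(A)=\max_{s\in V(A)}\mathrm{crit}(A,\{s\}),\qquad f_{\rm all}(A)=\mathrm{crit}(A,V(A)).$$

The definition in [3] allows one or a few sources, as in $f_{\rm one}$. The version $f_{\rm all}$ matches the analogy drawn there with influence maximization, where the whole chosen set is seeded.

**Problem 1.** *Given $H_{\mathcal R}$, $k$ and $f:2^{\mathcal R}\to\mathbb R_{\ge0}$, maximize $f$ over the connected sets of at most $k$ nodes.*

We call these sets *feasible* and write $S^*$ for an optimal one. The value of a walk or tree is the value of its node set. The function $f$ is **subadditive** if $f(A\cup A')\le f(A)+f(A')$ for all $A,A'$. Every nonnegative submodular function is subadditive, since it satisfies $f(A\cup A')+f(A\cap A')\le f(A)+f(A')$.

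As in the proof in [3], values of $f$ are treated as exact. We charge $O(|E|)$ time per evaluation, the cost of a simulation, and do not analyze sampling error.

## 3 KEY PROPERTIES OF CRITICALITY

### 3.1 Some short walk is critical

**Lemma 3.1.** *If $f$ is subadditive, then for every integer $\ell\ge1$ some walk $P$ in $H_{\mathcal R}$ with at most $\ell$ nodes, counting repetitions, has $f(P)\ge f(S^*)/\lceil 2k/\ell\rceil$.*

*Proof.* A depth-first traversal of a spanning tree of $S^*$ is a walk with $2|S^*|-1<2k$ nodes. Cut it into at most $\lceil 2k/\ell\rceil$ walks of at most $\ell$ nodes each. Their union is $S^*$, so their values sum to at least $f(S^*)$. Take the best one. □

### 3.2 Subadditivity of criticality

**Lemma 3.2.** *The criticality $f_{\rm all}$ is nonnegative and subadditive. The outbreak size $A\mapsto\#\mathrm{inf}(\mathbf x^A,V(A))$ is monotone and submodular.*

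*Proof.* Draw the transmitting contacts and independent uniform variables $U_v\in[0,1]$. Under any vector $\mathbf y$, vaccinate $v$ when $U_v\le y_v$. Let $I(A)$ and $J(A)$ be the sets infected from $V(A)$ under $\mathbf x^A$ and $\mathbf x$, respectively. Both grow with $A$, and $J(A)\subseteq I(A)$. Thus $f_{\rm all}(A)=\mathbb E|I(A)\setminus J(A)|$.

Consider a path that infects a member of $I(A)$. Its last person in $V(A)$ lives in some $r\in A$. From that person onward, the path is also unvaccinated under $\mathbf x^{\{r\}}$. Hence

$$I(A)=\bigcup_{r\in A}I(\{r\}).$$

So $|I(\cdot)|$ is a coverage function, which gives the second claim. Since $J$ grows with $A$, we also have

$$I(A\cup A')\setminus J(A\cup A')\subseteq\big(I(A)\setminus J(A)\big)\cup\big(I(A')\setminus J(A')\big).$$

Taking expected sizes gives the first claim. □

### 3.3 Why the original statement needs its assumptions

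This subsection is not used in the proofs of the theorems. We recall ApproxMaxCrit, which has a parameter $B=\Theta(k^{2/3})$. For each $r\in\mathcal R$, it greedily picks up to $B$ nodes within distance $B$ of $r$ and joins them by a minimum Steiner tree $T_r$. It also finds a feasible tree $T'$ maximizing $\sum_{r\in T'}f(\{r\})$. It returns the best of these trees.

**Observation 1.** *On a square grid, $f_{\rm one}$ need not be subadditive, and so need not be submodular. For every large $k$, ApproxMaxCrit has no positive approximation ratio for it.*

*Proof.* Let $x_v=\gamma\in(0,1]$ for all $v$, let $\gamma'=0$, and let every contact transmit. In a $k\times k$ grid, let $u,w$ be the ends of the bottom row, and let $z$ be the corner opposite $u$. The contact graph has two components:

- a path of $2N$ people, living alternately in $u$ and $w$;
- a clique of $M>8/\gamma^2$ people, living in $z$.

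Under $\mathbf x$, the expected infected fraction of either component is at most $1-\gamma$. So the bottom row has value at least $2\gamma N$, and $\{z\}$ has value at least $\gamma M>8/\gamma$.

If $A$ misses $u$ or $w$, every second person on the path is still vaccinated with probability $\gamma$. An outbreak from a source in $V(A)$ on the path then has expected size at most $1+4(1/\gamma-1)\le4/\gamma$. Such a set has value at most $M$, and at most $4/\gamma$ if it also misses $z$. For large $N$, the two halves of the bottom row therefore violate subadditivity.

The only feasible set containing both $u$ and $w$ is the bottom row. It is not $T'$, which must contain $z$. If it were $T_r$, its leaves $u,w$ would be picked nodes. That would give $k-1\le2B$, which is false for large $k$. So every feasible candidate has value at most $M$, whichever nodes the greedy step picks. Now let $N\to\infty$. □

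**Observation 2.** *If a $2\times1$ rectangle is tiled by squares of unequal sizes, ApproxMaxCrit can return $\Omega(k^{4/3})$ nodes, even for an additive objective.*

*Proof.* Let one half be a single square $r$ and the other half a fine grid. Mark $B$ grid cells at distance $B$ from $r$ and at distance $2B$ from each other in $H_{\mathcal R}$. Let $f$ count marked cells. Up to a constant factor, this is $f_{\rm all}$ with one isolated resident in each marked cell.

The tree $T_r$ contains all the marked cells, so the output does too. The balls of radius $B-1$ around these cells are disjoint, and the connected output has at least $B$ nodes in each. It thus has at least $B^2$ nodes. □

## 4 PROPOSED METHODS

### 4.1 Algorithm BestWalk

Let $\Delta\ge2$ be an upper bound on the degrees in $H_{\mathcal R}$.

> **Algorithm 1** BestWalk$(H_{\mathcal R},f,k)$
> 1. Set $\ell=\lceil k/\log_2\Delta\rceil$.
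> 2. Evaluate $f$ on every walk with at most $\ell$ nodes, counting repetitions.
> 3. Return the node set $\hat S$ of the best walk.

**Theorem 1.** *If $f$ is subadditive, BestWalk makes at most $2^{k+1}|\mathcal R|$ evaluations and returns a feasible set $\hat S$ with*

$$f(\hat S)\ge \frac{f(S^*)}{\lceil 2\log_2\Delta\rceil}.$$

*On a regular map one may take $\Delta=4\pi/a$. The ratio is then constant and the running time is $O(|\mathcal R|\,2^k(k+|E|))$, so both bounds in (1) hold.*

*Proof.* The output is connected and has at most $\ell\le k$ nodes. Since $2k/\ell\le2\log_2\Delta$, Lemma 3.1 gives the ratio. The number of walks starting at any one node is at most

$$1+\Delta+\dots+\Delta^{\ell-1}\le2\Delta^{\ell-1}\le2^{k+1},$$

and each takes $O(k+|E|)$ time to list and evaluate.

On a regular map, all neighbors of a block group lie in a disk of radius $2$ around any of its points. They have disjoint interiors and area at least $a$ each, so there are at most $4\pi/a$ of them. □

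On a square grid the ratio is $1/4$. The theorem needs neither monotonicity nor any condition on the shape of the region. By Lemma 3.2, it applies to $f_{\rm all}$ for every contact graph.

*Remark.* If the block groups are cells of a square grid, (1) can be met for any objective, including $f_{\rm one}$. Klarner and Rivest [11] proved that the number $t_j$ of edge-connected sets of $j$ cells, up to translation, satisfies $\limsup t_j^{1/j}\le4.65$. List these shapes for $j\le k$ by adding one cell at a time and removing duplicates, and try each in every position. This finds $S^*$ in time $O(|\mathcal R||E|5^k)$, and $5<2e$.

### 4.2 Algorithm ApproxMaxCrit

We write $f(p\mid X)=f(X\cup\{p\})-f(X)$. The greedy step below uses exact marginal values in place of the sampling routine of [3].

> **Algorithm 2** ApproxMaxCrit$(H_{\mathcal R},f,k)$, after [3]
> 1. Set $B=\max\{1,\lfloor(ak/36)^{2/3}\rfloor\}$.
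> 2. For each $r\in\mathcal R$, let $C_r$ be the nodes within distance $B$ of $r$, and let $X_0=\emptyset$.
>    - For $i=1,\dots,B$, let $X_i=X_{i-1}\cup\{p\}$, where $p\in C_r$ maximizes $f(p\mid X_{i-1})$.
>    - Let $T_r$ be a minimum Steiner tree of $X_B$ in $H_{\mathcal R}$.
> 3. Find a feasible tree $T'$ maximizing $\sum_{r\in T'}f(\{r\})$.
> 4. Return the best of $T'$ and the trees $T_r$.

**Theorem 2.** *Let $f$ be nonnegative, monotone and submodular, and let the map be regular and convex. Then Algorithm 2 returns a feasible set $\hat S$ with*

$$f(\hat S)\ge\frac{f(S^*)}{2\lceil2k/B\rceil}=\Omega(1/k^{1/3})\,f(S^*).$$

*This remains true if $T'$ is omitted. Apart from step 3, the running time is $|\mathcal R||E|\,2^{O(k^{2/3})}$.*

*Proof.* We show that (i) some $T_r$ has the stated value, and (ii) every $T_r$ is feasible. We then bound the time.

(i) Take $P=(p_1,\dots,p_B)$ from Lemma 3.1 with $\ell=B$, repeating its last node if necessary. For $r=p_1$, every $p_i$ lies in $C_r$. Monotonicity, submodularity and the greedy rule give

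$$f(P)\le f(X_B)+\sum_{i=1}^B f(p_i\mid X_{i-1})\le f(X_B)+\sum_{i=1}^B\big(f(X_i)-f(X_{i-1})\big)\le2f(T_r).$$

(ii) We may assume $|X_B|\ge2$, so that $36B^{3/2}/a\le k$. Choose an interior point of each block group in $X_B$, such that no segment between two chosen points meets a polygon corner. The points lie in a disk of radius $B+1\le2B$.

Among any $j\ge2$ of the points, take a closest pair, at distance $\delta\le4B$. The open disks of radius $\delta/2$ around the $j$ points are disjoint and lie in a disk of radius $4B$. Hence $\delta\le8B/\sqrt j$.

By convexity, the block groups crossed by the segment between this pair connect its ends in $H_{\mathcal R}$. They lie in a $(\delta+2)\times2$ rectangle, so there are at most $(2\delta+4)/a$ of them. Keep these block groups, discard one point of the pair, and repeat until one point remains. The kept set is connected, contains $X_B$, and has size at most

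$$\frac1a\sum_{j=2}^{B}\Big(\frac{16B}{\sqrt j}+4\Big)\le\frac{36B^{3/2}}a\le k.$$

For the running time, comparing areas shows that a ball of radius $t\ge1$ in $H_{\mathcal R}$ has $O(t^2)$ nodes. Each root therefore needs $O(B^3)$ evaluations. By (ii), $T_r$ lies among the $O(k^2)$ nodes within distance $B+k$ of $r$. The Dreyfus–Wagner algorithm [6] finds a minimum Steiner tree for $B$ terminals in an $n$-node graph in time $3^Bn^{O(1)}$, which gives the bound. □

The $(2e)^k$ term in (1) is the cost that [3] assigns to step 3. The total time is thus within (1), whether that step is omitted or charged as in [3].

## 5 RELATED WORK

Kuo, Lin and Tsai [12] gave an $\Omega(1/\sqrt k)$-approximation for connected monotone submodular maximization. Their method splits the optimum into small connected pieces and competes with the best piece. Cadena et al. [3] added planar geometry to this scheme, and later treated graphs of bounded doubling dimension [4]. Section 3.3 concerns only the text of [3]. Lemma 3.1 is the same splitting idea, carried out with the classical doubling of a tree.

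For monotone submodular objectives, better ratios than (1) are now known on all graphs. Cervenjak et al. [5] obtain $\Omega(k^{-\varepsilon})$ for each fixed $\varepsilon>0$, using recursive greedy selection and tree partitioning. Rohwedder and Zenklusen [13] study the corresponding problem for walks. Belgi and Nutov [1] give a logarithmic approximation for walks, which transfers to trees by doubling. Unlike BestWalk, these algorithms can run in polynomial time and need no degree bound. Their analyses are longer and rely on submodularity.

The closest antecedent of Theorem 1 is enumeration in bounded-degree graphs. Inamdar et al. [9] note that connected coverage can be solved by listing $n\Delta^{O(k)}$ connected sets. The base of that exponential grows with $\Delta$, so it does not give (1) on all regular maps. Reducing the base at a constant loss in value is a standard idea in exponential-time approximation; see [2]. Our contribution is the observation that these elementary ideas already give more than (1), from a property that $f_{\rm all}$ provably has.

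Lemma 3.2 adapts the live-edge argument of Kempe, Kleinberg and Tardos [10]. Failures of submodularity are familiar in network immunization [14]. Theorem 2 follows the plan of [3]. Its part (i) uses the factor-two greedy argument of Fisher, Nemhauser and Wolsey [8]. Its part (ii) is the folklore closest-pair proof of a bound of the kind due to Few [7].

## 6 CONCLUSIONS

For subadditive criticality on a regular map, the time allowed in (1) suffices to examine every walk whose length is a fixed fraction of $k$. One of those walks is within a constant factor of the optimum, so greedy selection, Steiner trees and color coding are not needed. Single-source criticality is not subadditive. For it, we obtain (1) only on square grids, by exact enumeration, and leave general regular maps open.
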